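# Sufficient Dimension Reduction without the Index Model: Minimax Rates and the Exact Range of Root-n Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression on many predictors is often summarised by $d$ linear combinations of them. Razawy (2022) states that a spline estimator of their span is $\sqrt n$-consistent and asymptotically normal if the regression function depends on these combinations only, has four derivatives, and $d<8$. We remove the first hypothesis and determine how far the other two can then be relaxed. Our target is the $d$-dimensional subspace with the smallest prediction error, which is the central mean subspace when the index model holds. For a design density and a regression function of smoothness $s$ on a ball, we show that the minimax exponent is
$$\min\Big\{\frac12,\ \frac{\max(2s,\,4s-2)}{4s+d}\Big\}$$
for all $d$ and all $s>0$. The bounds match up to constants when $s>1$. The rate $\sqrt n$ is attainable exactly when $d\le 4s-4$, and the usual asymptotically normal expansion is attainable uniformly exactly when $d<4s-4$. With four derivatives this gives normality for every $d<12$, whether or not the model is true.

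# Chapter 1. Introduction

Sufficient dimension reduction replaces predictors $X\in\mathbb R^p$ by a few indices $\beta^TX\in\mathbb R^d$. Its theory usually assumes that nothing is lost, in the sense that
$$E(Y|X)=g_0(\beta_0^TX). \tag{1.1}$$
In practice $d$ is often kept small for convenience, and (1.1) is only an approximation. Least squares still has a natural target, namely the subspace from which $Y$ is best predicted. We ask how accurately this subspace can be estimated.

## 1.1 Motivation

The main result of Razawy (2022), Theorem 6.8, asserts $\sqrt n$-asymptotic normality under (1.1), for $g_0\in C^4$ and $d<8$. Without (1.1), the closest result is that of Wang and Yang (2009). They treat $d=1$, with a $C^4$ regression function and a positive $C^4$ design density on a ball. Neither work gives a lower bound.

We work on a ball, as Wang and Yang do, and allow any $d$. Let $s$ be the smaller of the Hölder exponents of the regression function and the design density. Theorems 4.1 and 5.1 show that the minimax rate is
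$$
r_n=\begin{cases}n^{-1/2}, & s\ge 1+d/4,\\ n^{-(4s-2)/(4s+d)}, & 1<s<1+d/4,\\ n^{-2s/(4s+d)}, & 0<s\le1,\end{cases}\tag{1.2}
$$
up to a logarithmic factor in the last case. Theorem 4.2 gives asymptotic normality for $d<4s-4$, with tuning that does not depend on $s$.

For $s=4$, normality therefore holds for $d\le11$, the rate $\sqrt n$ survives at $d=12$, and no estimator attains it for $d\ge13$. For one index and independent data, the four derivatives of Wang and Yang are reduced to any $s>5/4$, and $5/4$ cannot be lowered.

Razawy does not assume a smooth design density. Theorem 5.1 shows that this smoothness is necessary once (1.1) is dropped, even if the regression function is a known quadratic polynomial.

## 1.2 Overview

Chapter 2 collects tools from polynomial approximation. Chapter 3 defines the target, reviews earlier work and presents the estimator. Chapter 4 proves the rates and asymptotic normality, and then returns to model (1.1) with unknown dimension. Chapter 5 proves the lower bounds.

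# Chapter 2. Polynomial Approximation

This chapter fixes notation and prepares two lemmas, one on the ball and one on the orthogonal group.

## 2.1 Notation

Let $1\le d<p$ and $k=(p-d)d$. Write $x=(z,v)\in\mathbb R^d\times\mathbb R^{p-d}$, and likewise $X=(Z,V)$. As in Razawy (2022), subspaces are parametrised by
$$\beta=(I_d,C^T)^T,\qquad \theta=\mathrm{vec}(C)\in\mathbb R^k .$$
The column space of $\beta$ is $S(\beta)$, and $P_\beta$ is the projection onto it. Gram–Schmidt, applied to the columns of $\beta$ followed by $e_{d+1},\dots,e_p$, gives an orthogonal matrix $U(\theta)$. It is smooth in $\theta$, and $U(0)=I_p$. We split a $p\times p$ matrix as $U=(U_1,U_2)$, where $U_1$ has $d$ columns.

Let $\lambda$ be the uniform probability measure on the closed unit ball $B\subset\mathbb R^p$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $\lambda$, as do integrals without a differential. Polynomials of total degree at most $L$ form the space $\Pi_L$. The Hölder space $C^s$ consists of functions with bounded derivatives up to order $\lceil s\rceil-1$, the highest being Hölder of exponent $s-\lceil s\rceil+1$.

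## 2.2 Filtered Projections

Let $\mathrm{proj}_j$ be the projection in $L_2(\lambda)$ onto $\Pi_j\ominus\Pi_{j-1}$. Fix a smooth $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and put
$$Q_L=\sum_{j\ge0}\eta(j/L)\,\mathrm{proj}_j .$$
Then $Q_L\phi\in\Pi_{2L}$, and $\phi-Q_L\phi$ is orthogonal to $\Pi_L$. We use two published facts.

1. The kernel of $Q_L$ satisfies $\sup_{L,x}\int|Q_L(x,\cdot)|<\infty$ (Petrushev and Xu (2008), Proposition 4.5). Since $Q_L$ fixes $\Pi_L$,
$$\|\phi-Q_L\phi\|_\infty\lesssim\inf_{\pi\in\Pi_L}\|\phi-\pi\|_\infty. \tag{2.1}$$
2. (Jackson's theorem; see Bagby, Bos and Levenberg (2002).) If $\phi$ is $C^s$ on a fixed Euclidean ball, then on the concentric ball of half the radius it is uniformly within $O(L^{-s}\|\phi\|_{C^s})$ of a polynomial of degree at most $L$.

By the first fact, the polynomial in the second can be produced by a linear integral operator. Applying linear functionals then extends both facts to functions with values in a Banach space.

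## 2.3 Averages over Sections

For orthogonal $U$, let $A_U$ be conditional expectation given $U_1^Tx$ under $\lambda$, and put $A_\theta=A_{U(\theta)}$. If $\omega$ is uniform on the unit ball of $\mathbb R^{p-d}$, then
$$A_U\phi(x)=E_\omega\,\phi\big(U_1u+\sqrt{1-|u|^2}\,U_2\omega\big),\qquad u=U_1^Tx. \tag{2.2}$$

**Lemma 2.1** *The operator $A_U$ maps $\Pi_j$ to polynomials in $u$ of degree at most $j$, and commutes with $Q_L$. The operator $T_L=Q_LA_U$ is a symmetric contraction of $L_2(\lambda)$. If $t_L$ is its kernel and $\sigma_L(x)=\int t_L(x,\cdot)^2$, then $\int\sigma_L\lesssim L^d$.*

*Proof.* For a polynomial $\phi$, odd powers of the square root cancel in (2.2). This gives the first claim. A self-adjoint operator that preserves every $\Pi_j$ commutes with every $\mathrm{proj}_j$. Hence $T_L$ is symmetric with eigenvalues in $[0,1]$. Its range consists of polynomials in $u$ of degree at most $2L$, so its squared Hilbert–Schmidt norm is $O(L^d)$. □

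## 2.4 Functions on the Orthogonal Group

Let $K$ be a smooth kernel supported in the unit ball of $\mathbb R^k$. We say it has order $\kappa$ if it integrates to one and its moments of orders $1,\dots,\kappa-1$ vanish. Put $K_h=h^{-k}K(\cdot/h)$. The next lemma is an inverse theorem of Bernstein type. Derivatives along plane rotations are used in the same way by Dai and Xu (2010).

**Lemma 2.2** *Let $\phi$ be a real function on the orthogonal group with $|\phi|\le c$. Suppose that for each $L\ge1$ it is uniformly within $cL^{-\alpha}$ of a polynomial of degree at most $2L$ in the entries of $U$. Write $\phi(\theta)=\phi(U(\theta))$, and let $\kappa>\alpha$. Let $r$ be an integer with $0\le r<\alpha$, and let $\gamma\in(0,1)$ satisfy $\gamma\le\alpha-r$. Then on bounded sets, for $h\le1$,*
$$|\nabla^r\phi|\lesssim c,\qquad |\nabla^r\phi(\theta)-\nabla^r\phi(\theta')|\lesssim c|\theta-\theta'|^\gamma,\qquad|\nabla^r(K_h*\phi-\phi)|\lesssim ch^{\alpha-r}.$$

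*Proof.* Let $q$ be a polynomial of degree at most $L$, and let $\Omega=e_ie_j^T-e_je_i^T$. The map $t\mapsto q(Ue^{t\Omega})$ is a trigonometric polynomial of degree at most $L$. Its derivative at zero, $\partial_\Omega q(U)$, is again a polynomial of degree at most $L$. Bernstein's inequality gives $\sup|\partial_\Omega q|\le L\sup|q|$ on the group.

Each matrix $U(\theta)^T\partial U(\theta)/\partial\theta_i$ is antisymmetric. A $\theta$-derivative of $q(U(\theta))$ is therefore a combination of the $\partial_\Omega q$ with smooth coefficients. By iteration, derivatives of order $r$ are $O(L^r\sup|q|)$.

Telescoping the approximations at $L=2^l$ now gives $\phi=\sum_{l\ge0}\phi_l$, with $|\nabla^r\phi_l|\lesssim c2^{l(r-\alpha)}$ for each fixed $r$. The three claims follow by summing over $l$ the bounds $c2^{l(r-\alpha)}$ multiplied by $1$, by $\min(1,2^l|\theta-\theta'|)$ and by $\min(1,(2^lh)^\kappa)$, respectively. □

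# Chapter 3. Dimension Reduction under Misspecification

We define the target, recall what is known about it, and then construct the estimator.

## 3.1 The Best Mean Subspace

Let $(X_i,Y_i)$, $i\le n$, be independent with law $P$ and empirical measure $\mathbb P_n$. The response takes values in a separable Hilbert space $\mathcal H$, and the reader may take $\mathcal H=\mathbb R$. Put
$$m(x)=E(Y|X=x),\qquad g_\theta(x)=E(Y|\beta^TX=\beta^Tx),$$
$$\ell_\theta(x,y)=2\langle y,g_\theta(x)\rangle-|g_\theta(x)|^2,\qquad \Psi(\theta)=P\ell_\theta=E|g_\theta(X)|^2 .$$
Since $\inf_gE|Y-g(\beta^TX)|^2=E|Y|^2-\Psi(\theta)$, the least squares target is the maximiser $\theta_*$ of $\Psi$.

If the central mean subspace of Cook and Li (2002) is $S(\beta_0)$, then $\theta_*=\theta_0$. Replacing a real response by $1(Y\le\cdot)$, viewed in $L_2$ of a fixed probability measure with full support, gives the central subspace instead. The results below therefore also cover the extension proposed in the conclusion of Razawy (2022).

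## 3.2 Earlier Work

**Correct models.** Xia (2007) obtains the rate $\sqrt n$ for $d\le3$. Dalalyan, Juditsky and Spokoiny (2008) obtain it up to logarithms for $d\le4$. Ma and Zhu (2014) and Huang and Chiang (2017) treat general $d$ using higher-order kernels. Yuan, Xu, Kpotufe and Hsu (2023) allow any $d$ when the design density is known.

**Misspecified models.** The best single index is the first direction of projection pursuit regression. Its $\sqrt n$-estimation was studied by Hall (1989), Wang and Yang (2009), and Ichimura and Lee (2010). The sandwich form of the limit in Theorem 4.2 is familiar from this literature. We know of no earlier minimax rate or sharp smoothness threshold for $\theta_*$, even when $d=1$.

**Integral functionals.** We estimate $\Psi(\theta)$ by a third-order expansion around a pilot, with a lower resolution for the cubic term. This method comes from Birgé and Massart (1995), Kerkyacharian and Picard (1996), and Tchetgen, Li, Robins and van der Vaart (2008). For general functionals involving one derivative, as $\nabla\Psi$ does, the threshold of Birgé and Massart is $2+d/4$. We reach $1+d/4$ because $\Psi$ is twice as smooth in $\theta$ as $g_\theta$ is (Lemma 4.2).

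## 3.3 A Corrected Least Squares Criterion

Let $f$ be the density of $X$ with respect to $\lambda$. Put
$$W=(1,Y),\qquad \mu=(b,a)=A_\theta(f,fm),\qquad F(b,a)=|a|^2/b .$$
Then
$$g_\theta=a/b,\qquad \Psi(\theta)=\int F(\mu),\qquad \ell_\theta(X,Y)=\langle W,F'(\mu(X))\rangle. \tag{3.1}$$
With $M$ the constant of Section 4.1, define the closed convex set
$$\mathcal R=\{(b,a):\ 1/(2M)\le b\le2M,\ |a|\le2M^2\}.$$
Each derivative of $F$ is bounded on $\mathcal R$.

The tuning parameter $N$ is a power of $16$. Put $N_0=N^{1/2}$ and $N_1=N^{3/4}$. Discard at most three observations and split the rest into equal folds $0,1,2,3$, with empirical measures $\mathbb P^{(i)}$. For each $\theta$, take $t_L$ and $\sigma_L$ from Lemma 2.1 and set
$$\hat\mu^i_L(x)=\mathbb P^{(i)}[W\,t_L(x,X)],\qquad G=\{x:\sigma_{N_1}(x)\le nN^{d/4}\}.$$
The pilot $\tilde\mu(x)$ is the point of $\mathcal R$ nearest to $\hat\mu^0_{N_0}(x)$. With $\hat e_L^i=\hat\mu_L^i-\tilde\mu$, form
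$$\int\Big\{F(\tilde\mu)+F'(\tilde\mu)[\hat e^1_N]+\tfrac12F''(\tilde\mu)[\hat e^1_N,\hat e^2_N]+\tfrac16 1_GF'''(\tilde\mu)[\hat e^1_{N_1},\hat e^2_{N_1},\hat e^3_{N_1}]\Big\}. \tag{3.2}$$
The criterion $\hat\Psi(\theta)$ is the average of (3.2) over the $24$ orderings of the folds.

We maximise it from coarse to fine scales, as in the graduated optimisation of Blake and Zisserman (1987). Put
$$h_j=2^{-j},\qquad j_0=\lceil\log_2\log n\rceil,\qquad J=\log_2N,\qquad \mathbb M_j=K_{h_j}*\hat\Psi .$$

1. Let $\hat\theta_{j_0}$ maximise $\mathbb M_{j_0}$ over $|\theta|\le M+1$.
2. For $j_0<j\le J$, let $\hat\theta_j$ maximise $\mathbb M_j$ over $|\theta-\hat\theta_{j-1}|\le h_j$.
3. Return $\hat\theta=\hat\theta_J$.

All maximisers are chosen measurably.

# Chapter 4. Asymptotic Results

We first establish the smoothness of $\Psi$ and the accuracy of $\hat\Psi$. Consistency, rates and the limit distribution then follow.

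## 4.1 Assumptions

Fix $s_f,s_m>0$ and $M\ge1$, and put $s=\min(s_f,s_m)$.

**Assumption 1** *$X$ has a density with respect to $\lambda$. It is the restriction to $B$ of a function $f\ge1/M$ on $\mathbb R^p$ with $\|f\|_{C^{s_f}}\le M$.*

**Assumption 2** *$m$ is the restriction of a function on $\mathbb R^p$ with $\|m\|_{C^{s_m}}\le M$, and $E(|Y|^2|X)\le M$.*

**Assumption 3** *There is a $\theta_*$ with $|\theta_*|\le M$ such that, for all $\theta\in\mathbb R^k$,*
$$\Psi(\theta_*)-\Psi(\theta)\ge M^{-1}\min(1,|\theta-\theta_*|^2).$$

Let $\mathcal P$ be the class of laws that satisfy these assumptions. Model (1.1) is not assumed. In Sections 4.2–4.5, constants depend only on $p,s_f,s_m,M,\eta,K$, and the symbols $O_P$ and $o_P$ are uniform over $\mathcal P$.

## 4.2 Smoothness of the Criterion

The objects $\mu$, $g$, $\ell$ and $\Psi$ make sense for any orthogonal $U$ in place of $U(\theta)$.

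**Lemma 4.1** *Let $\Phi$ be one of the maps $(b,a)\mapsto(b,a)$, $(b,a)\mapsto a/b$, $F'$ or $F'''$. For each $L\ge1$ there is a polynomial $\pi_L(U,u)$ of total degree at most $L$ such that*
$$|\Phi(\mu_U(x))-\pi_L(U,U_1^Tx)|\lesssim L^{-s}$$
*for all orthogonal $U$ and all $x\in B$. In particular $\|\Phi(\mu)-Q_L\Phi(\mu)\|_\infty\lesssim L^{-s}$.*

*Proof.* For an arbitrary matrix $U$, a vector $u$ and a real number $t$, put
$$\bar\mu(U,u,t)=E_\omega(f,fm)(U_1u+tU_2\omega).$$
This function takes values in $\mathcal R$, is even in $t$, and has bounded $C^s$ norm on bounded sets. Apply Jackson's theorem to $\Phi\circ\bar\mu$ and take the part of the polynomial that is even in $t$. Substituting $t^2=1-|u|^2$ does not raise its degree. Now use (2.2), and (2.1) for the last claim. □

**Lemma 4.2** *Lemma 2.2 applies to $\ell(x,y)$ with $\alpha=s$ and $c\lesssim1+|y|$. It applies to $\Psi$ with $\alpha=2s$ and $c\lesssim1$.*

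*Proof.* Take $\pi_L=\pi_L(U,U_1^Tx)$ from Lemma 4.1 for the map $a/b$, and put $\ell_U^L=2\langle y,\pi_L\rangle-|\pi_L|^2$. This is a polynomial in $U$ of degree at most $2L$, and $|\ell_U-\ell^L_U|\lesssim(1+|y|)L^{-s}$.

Its expectation is also a polynomial in $U$ of degree at most $2L$. Since $\pi_L$ depends on $X$ only through $U_1^TX$,
$$\Psi(U)-P\ell_U^L=E|g_U-\pi_L|^2\lesssim L^{-2s}.\qquad\square$$

For $s>1$ we may therefore define
$$\dot\ell=\nabla_\theta\ell_\theta|_{\theta=\theta_*},\qquad H=-\nabla^2\Psi(\theta_*).$$
We have $P|\dot\ell|^2\lesssim1$ and $P\dot\ell=\nabla\Psi(\theta_*)=0$. Assumption 3 gives $H\succeq(2/M)I_k$.

## 4.3 Accuracy of the Corrected Criterion

Put $\delta=N^{-2s}+N^{d/2}/n$.

**Proposition 4.1** *Under Assumptions 1 and 2, for all $N$ larger than a constant,*
$$\sup_\theta E\big|\hat\Psi(\theta)-\mathbb P_n\ell_\theta\big|\lesssim\delta .$$

*Proof.* Fix $\theta$. Let $D$ be the average of the six versions of (3.2) in which fold $0$ supplies the pilot, and let $\bar{\mathbb P}$ be the empirical measure of the other three folds. The four possible measures $\bar{\mathbb P}$ average to $\mathbb P_n$. It is therefore enough to show $E|D-\bar{\mathbb P}\ell_\theta|\lesssim\delta$.

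Write $\mu_L=Q_L\mu=E\hat\mu_L^i$ and $\nu_L^i=\hat\mu^i_L-\mu_L$. For a fixed square integrable $\phi$,
$$\int\langle\phi,\nu_L^i\rangle=(\mathbb P^{(i)}-P)\langle W,T_L\phi(X)\rangle .$$
Since $f$ and $E(|W|^2|X)$ are bounded,
$$E\Big(\int\langle\phi,\nu_L^i\rangle\Big)^2\lesssim\frac{\|\phi\|_2^2}{n},\qquad E|\nu^i_L(x)|^2\lesssim\frac{\sigma_L(x)}n. \tag{4.1}$$

Put
$$e=\mu_N-\tilde\mu,\qquad e_1=\mu_{N_1}-\tilde\mu,\qquad\zeta=|\mu_{N_0}-\tilde\mu|,\qquad\rho=N^{-s/2}+\zeta .$$
Lemma 4.1 gives $\|\mu_L-\mu\|_\infty\lesssim L^{-s}$, so $\mu_L$ takes values in $\mathcal R$ for $L\ge N_0$. Projection onto $\mathcal R$ is a contraction, so $\zeta\le|\nu^0_{N_0}|$. Also $\zeta\lesssim1$, which gives $\zeta^4\lesssim\zeta^2$. Hence
$$|e|+|e_1|+|\mu-\tilde\mu|\lesssim\rho\lesssim1,\qquad E\int\zeta^2\lesssim\frac{N^{d/2}}n,\qquad E\int\rho^4\lesssim\delta. \tag{4.2}$$

Substitute $\hat e^i_N=e+\nu^i_N$ and $\hat e^i_{N_1}=e_1+\nu^i_{N_1}$ in (3.2). This gives $D=D_0+D_1+D_2+D_3$, where $D_r$ collects the terms with exactly $r$ factors $\nu$.

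*The term $D_0$.* Markov's inequality and Lemma 2.1 give $\lambda(G^c)\lesssim N^{d/2}/n$. Removing $1_G$ therefore costs $O(\delta)$. Expand $F(\mu_N)$ around $\tilde\mu$, and replace $F'''(\tilde\mu)$ by $F'''(\mu)$. We obtain
$$D_0=\int F(\mu_N)-\frac16\int\big(F'''(\mu)[e,e,e]-F'''(\mu)[e_1,e_1,e_1]\big)+O\Big(\delta+\int\rho^4\Big). \tag{4.3}$$
The function $\mu_N-\mu$ is orthogonal to $\Pi_N$, and $F'(\mu)$ is within $O(N^{-s})$ of $\Pi_N$. Thus
$$\int F(\mu_N)-\Psi(\theta)=\int F'(\mu)[\mu_N-\mu]+O(N^{-2s})=O(N^{-2s}).$$

For the cubic difference put $\tau=e-e_1=\mu_N-\mu_{N_1}$ and $\pi=\mu_{N_1/8}-\mu_{N_0}$. Then $\tau$ is orthogonal to $\Pi_{N_1}$, and $\pi\in\Pi_{N_1/4}$ for large $N$. Moreover,
$$|\tau|\lesssim N^{-3s/4},\qquad|\pi|\lesssim N^{-s/2},\qquad|e-\pi|+|e_1-\pi|\lesssim N^{-3s/4}+\zeta .$$
By trilinearity, the second integrand in (4.3) differs from $3F'''(\mu)[\tau,\pi,\pi]$ by at most a constant times
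$$N^{-3s/4}(N^{-3s/4}+\zeta)\rho\lesssim N^{-2s}+\zeta^2 .$$
Replace $F'''(\mu)$ by its approximation of degree $N_1/2$ from Lemma 4.1. This costs $O(N^{-5s/2})$, and the resulting integral is zero by orthogonality. With (4.2) we get $E|D_0-\Psi(\theta)|\lesssim\delta$.

*The term $D_1$.* Averaging over the six orderings gives $D_1=(\bar{\mathbb P}-P)\langle W,\chi(X)\rangle$, where
$$\chi=T_N\{F'(\tilde\mu)+F''(\tilde\mu)[e,\cdot]\}+\tfrac12T_{N_1}\{1_GF'''(\tilde\mu)[e_1,e_1,\cdot]\}.$$
The first expression in braces is $F'(\mu)+O(\rho^2)$, and the second is $O(\rho^2)$. Also
$$T_NF'(\mu)=Q_NF'(\mu)=F'(\mu)+O(N^{-s}).$$
The operators are contractions, so $E\|\chi-F'(\mu)\|_2^2\lesssim\delta$. Since $\chi$ depends only on fold $0$, (3.1) gives
$$E\big(D_1-(\bar{\mathbb P}-P)\ell_\theta\big)^2\lesssim\delta/n\le\delta^2 .$$

*The terms $D_2$ and $D_3$.* Their coefficients are bounded and depend only on fold $0$. In each summand, condition on all folds except that of the last factor $\nu$, and apply (4.1). By independence of the folds,
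$$ED_2^2\lesssim\frac1{n^2}\int(\sigma_N+\sigma_{N_1})\lesssim\frac{N^d}{n^2},\qquad ED_3^2\lesssim\frac1{n^3}\int_G\sigma_{N_1}^2\lesssim\frac{nN^{d/4}N^{3d/4}}{n^3}=\frac{N^d}{n^2}.$$
Both are $O(\delta^2)$. □

## 4.4 Consistency and Rate of Convergence

Proposition 4.1 bounds only a first moment at each $\theta$. This is enough for the coarse-to-fine search, because at each scale we need only one average of the error near $\theta_*$.

**Proposition 4.2** *Let $s>1$ and $\kappa>2s$. Suppose that $N\ge n^c$ for some $c>0$, and that $N^{2+d/2}/n\to0$. Then*
$$\hat\theta-\theta_*=(H+o_P(1))^{-1}\{\mathbb P_n\dot\ell+O_P(N\delta)\},\qquad-\nabla^2\mathbb M_J(\hat\theta)=H+o_P(1).$$

*Proof.* We first locate $\hat\theta_{j_0}$. We have $h_{j_0}\asymp1/\log n$, while $E|\hat\Psi-\Psi|\lesssim\delta+n^{-1/2}$ is polynomially small. By Lemma 4.2,
$$\sup_{|\theta|\le M+1}|\mathbb M_{j_0}-\Psi|\lesssim h_{j_0}^{2s}+h_{j_0}^{-k}\int_{|\theta|\le M+2}|\hat\Psi-\Psi|\,d\theta=o_P(h_{j_0}^2). \tag{4.4}$$
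Assumption 3 then gives $|\hat\theta_{j_0}-\theta_*|=o_P(h_{j_0})$.

Next we control all scales at once. Put
$$\Xi(\theta)=\hat\Psi(\theta)-\Psi(\theta)-(\mathbb P_n-P)\ell_{\theta_*},\qquad\Xi_j=h_j^{-k-2}\int_{|\theta-\theta_*|\le3h_j}|\Xi|\,d\theta .$$
Proposition 4.1 and Lemma 4.2 give $E|\Xi(\theta)|\lesssim\delta+|\theta-\theta_*|/\sqrt n$. Therefore
$$E\sum_{j=j_0}^J\Xi_j\lesssim N^2\delta+N/\sqrt n\to0 .$$
Let $\Delta_n=\sum_j\Xi_j+h_{j_0}^{\min(1/2,\,2s-2)}$, so that $\Delta_n=o_P(1)$. Let $B_j$ be the ball of radius $2h_j$ around $\theta_*$. Up to an additive constant, $\mathbb M_j=K_{h_j}*\Psi+K_{h_j}*\Xi$. Apply Lemma 4.2 to the first term, and put the derivatives on the kernel in the second. For all $j$ simultaneously,
$$\sup_{B_j}|\nabla^2\mathbb M_j+H|\lesssim\Delta_n,\qquad|\nabla\mathbb M_j(\theta_*)|\lesssim h_j\Delta_n. \tag{4.5}$$

With probability tending to one, each $\mathbb M_j$ is thus strongly concave on $B_j$, and its maximiser $\bar\theta_j$ there is within $h_j/4$ of $\theta_*$. The first step shows that $\hat\theta_{j_0}=\bar\theta_{j_0}$ with probability tending to one. If $\hat\theta_{j-1}=\bar\theta_{j-1}$, the next search ball lies in $B_j$ and contains $\bar\theta_j$, so $\hat\theta_j=\bar\theta_j$. By induction $\hat\theta=\bar\theta_J$, which is a zero of $\nabla\mathbb M_J$. Now (4.5) gives the claim about the Hessian, and
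$$\hat\theta-\theta_*=(H+o_P(1))^{-1}\nabla\mathbb M_J(\theta_*).$$

Finally, Proposition 4.1 gives
$$\nabla\mathbb M_J(\theta_*)=\mathbb P_n\nabla(K_{1/N}*\ell)(\theta_*)+O_P(N\delta).$$
By the two parts of Lemma 4.2, the function $\nabla(K_{1/N}*\ell)(\theta_*)-\dot\ell$ is $O((1+|y|)N^{1-s})$ and has mean $O(N^{1-2s})$. Its empirical mean is therefore $O_P(N^{1-2s}+N^{1-s}n^{-1/2})=O_P(N\delta)$. □

**Theorem 4.1** *If $s>1$, $\kappa>2s$ and $N\asymp n^{2/(4s+d)}$, then $|\hat\theta-\theta_*|=O_P(r_n)$. If $s\le1$, there is an estimator with error $O_P((\log n/n)^{2s/(4s+d)})$. Both statements are uniform over $\mathcal P$.*

*Proof.* For $s>1$, Proposition 4.2 applies with $N\delta\asymp n^{-(4s-2)/(4s+d)}$.

For $s\le1$ we use a median-of-means tournament, in the sense of Lugosi and Mendelson (2020). Put $\gamma=\min(s,3/4)$. Let $\Theta_n$ be an $n^{-1/\gamma}$-net in $\{|\theta|\le M\}$ with $O(n^{k/\gamma})$ points. Split the sample into $R=\lceil8(2k/\gamma+1)\log n\rceil$ blocks of size $\bar n=\lfloor n/R\rfloor$. Compute $\hat\Psi$ on each block with $N\asymp\bar n^{2/(4s+d)}$, and put $\bar\delta=\bar n^{-4s/(4s+d)}$. Let $\mathrm{Med}(\theta,\theta')$ be a median over the blocks of $\hat\Psi(\theta')-\hat\Psi(\theta)$. The estimator $\check\theta$ minimises $\max_{\theta'\in\Theta_n}\mathrm{Med}(\theta,\theta')$ over $\theta\in\Theta_n$.

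By Proposition 4.1, Lemma 4.2 and Markov's inequality, each block estimates $\Psi(\theta')-\Psi(\theta)$ within $O(\bar\delta+|\theta-\theta'|^\gamma/\sqrt{\bar n})$ with probability at least $3/4$. By Hoeffding's inequality the median fails with probability at most $e^{-R/8}$. So it succeeds for all pairs, with probability tending to one.

Put $\mathcal E(\theta)=\Psi(\theta_*)-\Psi(\theta)$, so that $\mathcal E(\theta)\gtrsim|\theta-\theta_*|^2$ on $\Theta_n$. We have $\bar n^{-1/(2-\gamma)}\le\bar\delta$. For $\gamma=s$ this is the inequality $d\ge4s(1-s)$, and for $\gamma=3/4$ it is $d\ge s$. Young's inequality now gives, for all pairs,
$$|\mathrm{Med}(\theta,\theta')-\mathcal E(\theta)+\mathcal E(\theta')|\le\tfrac12\mathcal E(\theta)+\tfrac12\mathcal E(\theta')+O(\bar\delta).$$
The net point $\theta_1$ nearest to $\theta_*$ has $\mathcal E(\theta_1)\lesssim1/n$. Hence
$$\tfrac12\mathcal E(\check\theta)-O(\bar\delta)\le\mathrm{Med}(\check\theta,\theta_1)\le\max_{\theta'}\mathrm{Med}(\theta_1,\theta')\le O(\bar\delta).$$
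It follows that $|\check\theta-\theta_*|^2\lesssim\bar\delta$. □

## 4.5 Asymptotic Normality

To estimate the covariance, let $\tilde\ell_\theta=\langle W,F'(\tilde\mu(X))\rangle$, with the pilot from fold $0$, and put
$$\hat H=-\nabla^2\mathbb M_J(\hat\theta),\qquad\hat\psi=\nabla(K_{h_{j_0}}*\tilde\ell)(\hat\theta),\qquad\hat\Sigma=\hat H^{-1}(\mathbb P^{(1)}\hat\psi\hat\psi^T)\hat H^{-1}.$$

**Theorem 4.2** *Take $N\asymp n^{1/(d+2)}/\log n$ and $\kappa>d/2+3$. Whenever $d<4s-4$, uniformly over $\mathcal P$,*
$$\sqrt n(\hat\theta-\theta_*)=H^{-1}\sqrt n\,\mathbb P_n\dot\ell+o_P(1). \tag{4.6}$$
*Hence, for every $P\in\mathcal P$,*
$$\sqrt n(\hat\theta-\theta_*)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad\Sigma=H^{-1}(P\dot\ell\dot\ell^T)H^{-1},$$
*and $\hat\Sigma\to\Sigma$ in probability.*

*Proof.* We may replace $s$ by $\min(s,d/4+3/2)$, so that $\kappa>2s$. We have $N^{1+d/2}/n=o(n^{-1/2})$. We also have $N^{1-2s}=o(n^{-1/2})$, because $d<4s-4$ means $(2s-1)/(d+2)>1/2$. Proposition 4.2 gives (4.6), and the central limit theorem gives the limit law.

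By Lemma 4.2, the consistency of $\hat\theta$ and the Cauchy–Schwarz inequality,
$$\mathbb P^{(1)}|\hat\psi-\dot\ell|^2\lesssim h_{j_0}^{-k-2}\int_{|\theta|\le M+2}\mathbb P^{(1)}(\tilde\ell_\theta-\ell_\theta)^2\,d\theta+o_P(1).$$
By (4.2) the integral has expectation $O(\sqrt\delta)$, which is polynomially small. The right side is thus $o_P(1)$. Since $\hat H$ is consistent, so is $\hat\Sigma$. □

## 4.6 The Central Mean Subspace with Unknown Dimension

When (1.1) holds, Assumption 3 is automatic and $d$ can be estimated. Tune the criterion for each $d$ as in Theorem 4.2. For $d<p$, let $\hat\Psi_d$ be the maximum of $\mathbb M_{j_0}$ over $|\theta|\le M+1$. Let $\hat\Psi_p$ be the criterion for $d=p$, where $A_\theta$ is the identity and Proposition 4.1 holds with the same proof. Put
$$\hat d=\min\{d\ge1:\hat\Psi_d\ge\hat\Psi_p-1/\log n\}.$$

**Corollary 4.1** *Let $Y$ be real, and let Assumptions 1 and 2 hold. Suppose the central mean subspace is $S(\beta_0)$, with $|\theta_0|\le M$ and dimension $1\le d_0<\min(p,4s-4)$. Then $P(\hat d=d_0)\to1$. For $d=d_0$, $\sqrt n(\hat\theta-\theta_0)$ is asymptotically normal with mean zero and covariance*
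$$(E\dot g\dot g^T)^{-1}E(\epsilon^2\dot g\dot g^T)(E\dot g\dot g^T)^{-1},$$
*where $\epsilon=Y-m(X)$ and $\dot g=\mathrm{vec}\big[\{V-E(V|\beta_0^TX)\}\nabla g_0(\beta_0^TX)^T\big]$. The estimate $\hat\beta$ in dimension $\hat d$ makes $\sqrt n\,\mathrm{vec}(P_{\hat\beta}-P_{\beta_0})$ asymptotically normal.*

*Proof.* If $\beta^Tx'=\beta^Tx$, then $\beta_0^Tx'=\beta_0^Tx+(C-C_0)^T(v-v')$. Expand $g_0$ to first order and average over $x'$. The conditional mean of $V$ is continuous in $\theta$ by (2.2), so $\nabla_\theta g_\theta=\dot g$ at $\theta_0$. Since $\Psi(\theta_0)-\Psi(\theta)=E(m-g_\theta)^2$, we get $H=2E\dot g\dot g^T$ and $\dot\ell=2\epsilon\dot g$.

The conditional covariance of $V$ given $\beta_0^TX$ is almost surely positive definite. By minimality, the values of $\nabla g_0$ span $\mathbb R^{d_0}$. Hence $H$ is positive definite.

Also, $\Psi$ equals $Em^2$ only at subspaces that contain $S(\beta_0)$. Continuity on the compact Grassmann manifold then gives Assumption 3, with some positive constant in place of $M^{-1}$. The estimator does not use this constant, so Theorem 4.2 applies.

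By (4.4) and Proposition 4.1, each $\hat\Psi_d$ is within $o_P(1/\log n)$ of its population value. That value is $Em^2$ for $d\in\{d_0,p\}$, and it is strictly smaller for $d<d_0$. Thus $\hat d$ is consistent. The last claim follows from the delta method. □

The covariance printed in Theorem 6.8 of Razawy (2022) lacks the centring of $V$, which accounts for the estimation of $g_0$. With the centring, and with constant error variance, the covariance is the efficiency bound of Ma and Zhu (2014).

# Chapter 5. Lower Bounds

This chapter shows that neither the exponents in (1.2) nor the range in Theorem 4.2 can be improved. We use mixtures over random signs, as Bickel and Ritov (1988) and Birgé and Massart (1995) do. The perturbations are designed to move the maximiser of $\Psi$ while preserving Assumption 3.

**Theorem 5.1** *Let $M$ be sufficiently large, depending on $p,s_f,s_m$.*

1. *There is a $c>0$ such that*
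$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P}P(|\tilde\theta-\theta_*|\ge cr_n)\ge1/4,$$
*where the infimum is over all estimators.*
2. *Let $d\ge4s-4$. If $s=s_m$, this bound holds even when $X$ is known to be uniform. If $s=s_f$, it holds even when $m$ is a known quadratic polynomial.*
3. *If $s>1$ and $d\ge4s-4$, no estimator satisfies (4.6) uniformly over $\mathcal P$.*

*Proof.* We take $Y\in\{-1,1\}$, multiplied by a unit vector if $\mathcal H\ne\mathbb R$. A law is then determined by $(f,m)$. Throughout, $n$ is large.

**The base law.** Let $P^0$ have $f=1$ and $m_0(x)=|z|^2/4+\alpha v_1$, where $0<\alpha\le1/4$. Write $g^0_\theta$, $\ell^0_\theta$ and $\Psi^0$ for its associated functions, and $\beta_0=(I_d,0)^T$. By (2.2), $g^0_\theta=A_\theta m_0$ is a quadratic polynomial with coefficients smooth in $\theta$. By parity,
$$\Psi^0(0)-\Psi^0(\theta)=\tfrac1{16}\big\||z|^2-A_\theta|z|^2\big\|_2^2-\alpha^2\|A_\theta v_1\|_2^2 .$$
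The Hessian of $|z|^2$ is $2P_{\beta_0}$, while $I-P_\beta$ annihilates the Hessian of $A_\theta|z|^2$. Norms on $\Pi_2$ are equivalent, so the first term is $\gtrsim|P_\beta-P_{\beta_0}|^2$. Since $A_\theta v_1=e_{d+1}^T(P_\beta-P_{\beta_0})x$, the second is $O(\alpha^2|P_\beta-P_{\beta_0}|^2)$. Fix $\alpha$ so small that
$$\Psi^0(0)-\Psi^0(\theta)\gtrsim|P_\beta-P_{\beta_0}|^2\asymp\min(1,|\theta|^2). \tag{5.1}$$

It suffices to find laws in $\mathcal P$ with $|\theta_*|\gtrsim r_n$ whose $n$-fold products have a mixture within total variation $1/2$ of $(P^0)^n$. Any test between the two then has error probabilities summing to at least $1/2$, which gives part 1.

For the rate $n^{-1/2}$, use $f=1$ and $m(x)=m_0(U(\theta_1)^Tx)$, with $|\theta_1|=\varepsilon n^{-1/2}$. By rotating (5.1), Assumption 3 holds with $\theta_*=\theta_1$. The chi-squared divergence per observation is $O(\varepsilon^2/n)$, which is enough for small $\varepsilon$. From now on, $d\ge4s-4$.

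**The perturbations.** Put $h=n^{-2/(4s+d)}$, and let $z_i$ run over $h\mathbb Z^d\cap\{|z|\le1/4\}$. Let $\phi\ne0$ be smooth, supported in $\{|z|\le\varrho\}$ with $\varrho\le1/8$, and Lebesgue-orthogonal to all polynomials of degree at most four. For signs $\xi_i$ and a small constant $\varepsilon$, put
$$\Delta(z)=\varepsilon h^s\sum_i\xi_i\,\phi\big((z-z_i)/h\big).$$
Choose smooth functions $q_0,q_1,q_2$ with compact support in $\{|v|<1/2,\ v_1>1/4\}$, such that $q_0$ is a probability density and
$$\int q_1\,dv=\int v_1q_2\,dv=1,\qquad\int v_1q_1\,dv=\int q_2\,dv=0 .$$
Let $\theta_1=\mathrm{vec}(C_1)$ have length $\tau h^s$, for a small constant $\tau$. Define
$$\Gamma(z,v)=\begin{cases}-h\,\partial_1\Delta(z)\,q_1(v)+\Delta(z)\,q_2(v),&s\ge1,\\ \Delta(z+C_1^Tv)\,q_0(v),&s<1.\end{cases}$$
The law $P^\xi$ is given by
$$(f,m)=(1,\ m_0+\Gamma)\quad\text{if } s=s_m,\qquad (f,m)=\Big(1+\frac{\Gamma}{\alpha v_1},\ m_0\Big)\quad\text{if } s=s_f .$$
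Either choice may be used when $s_m=s_f$. Since $\|\Gamma\|_{C^s}\lesssim\varepsilon$ and $\|\Gamma\|_\infty\to0$, Assumptions 1 and 2 hold. The vanishing moments of $\phi$ make $f$ a density.

In both cases $dP^\xi/dP^0=1+\sum_i\xi_ik_i$. The $k_i$ have disjoint supports, $P^0k_i=0$, and $P^0k_i^2\lesssim\varepsilon^2h^{2s+d}$. Under independent uniform signs, the likelihood ratio of the mixture has second moment
$$E_{\xi,\xi'}\Big(1+\sum_i\xi_i\xi_i'P^0k_i^2\Big)^n\le\prod_i\cosh(nP^0k_i^2)\le\exp\{O(\varepsilon^4n^2h^{4s+d})\}=e^{O(\varepsilon^4)}.$$
For small $\varepsilon$ this is at most $2$, so the total variation distance is at most $1/2$. It remains to verify Assumption 3 and to locate the maximiser $\theta_\xi$ under $P^\xi$.

**The perturbed criterion.** For each $v$, $\Gamma(\cdot,v)$ is orthogonal to polynomials of degree at most four. Therefore
$$P^\xi\ell_\theta^0=\Psi^0(\theta)\quad\text{for all }\theta. \tag{5.2}$$
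Put $w_\theta=1$ when $m$ is perturbed, and $w_\theta=(m_0-g^0_\theta)/(\alpha v_1)$ when $f$ is perturbed. On the support of $\Gamma$, the function $w_\theta$ is smooth and bounded, and $w_0=1$. In both cases
$$g_\theta-g_\theta^0=A_\theta(w_\theta\Gamma)/A_\theta f. \tag{5.3}$$
By (5.2), $\Psi=\Psi^0+\Lambda$ with $\Lambda=E(g_\theta-g_\theta^0)^2$. In particular $0\le\Lambda\lesssim h^{2s}$ everywhere. In the coordinates $u=\beta^Tx$ and $v$,
$$\Lambda(\theta)=\int\frac{\big\{\int(w_\theta\Gamma)(u-C^Tv,v)\,dv\big\}^2}{\varpi(\theta,u)}\,du,\qquad\varpi(\theta,u)=\mathrm{vol}(B)\int(f1_B)(u-C^Tv,v)\,dv. \tag{5.4}$$
For $|\theta|\le1/2$, only $|u|\le3/4$ contributes. There $\varpi$ is a fixed smooth positive function, plus a term whose derivatives of order $r$ are $O(\varepsilon h^{s-r})$.

**The case $s\ge1$.** By (5.4), $|\nabla^r\Lambda|\lesssim\varepsilon^2h^{2s-r}$ for $r\le2$ and $|\theta|\le1/2$. For small $\varepsilon$, (5.1) therefore makes $\Psi$ uniformly strongly concave on a fixed ball around $0$. Since $\Lambda\to0$ uniformly, Assumption 3 holds, and $\theta_\xi\to0$.

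At $\theta=0$, the expression in braces in (5.4) equals $-h\,\partial_1\Delta(u)$. Its derivative with respect to $C_{11}$ equals $-\partial_1\Delta(u)+O(h^s)$. The first derivatives of $\varpi$ are bounded. Hence
$$\frac{\partial\Psi}{\partial C_{11}}(0)=2h\int\frac{(\partial_1\Delta(u))^2}{\varpi(0,u)}\,du+O(h^{2s})\gtrsim h^{2s-1}.$$
The gradient of $\Psi$ is uniformly Lipschitz near $0$ and vanishes at $\theta_\xi$. So $|\theta_\xi|\gtrsim h^{2s-1}=r_n$.

**The case $s<1$.** Write $C=C_1+hD$. First let $|D|\le1/2$. The contributions of different $z_i$ to (5.4) then have disjoint supports. Substitute $u=z_i+hy$ in each of them. Uniformly in $\xi$, and with two derivatives in $D$,
$$h^{-2s}\Lambda\to c_0\int\Big\{\int\phi(y-D^Tv)q_0(v)\,dv\Big\}^2dy=c_1\int|\hat\phi(t)|^2|\hat q_0(Dt)|^2\,dt .$$
Here hats denote Fourier transforms, and $c_0,c_1>0$. The limit has its only maximum at $D=0$, because $|\hat q_0|<1$ away from the origin. This maximum is nondegenerate, because $q_0$ has a positive definite covariance matrix.

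In the same sense, $h^{-2s}(\Psi^0(\theta)-\Psi^0(\theta_1))\to0$, since $s<1$. So on $|\theta-\theta_1|\le h/2$ the function $\Psi$ has a maximiser $\theta_\xi$, and
$$\Psi(\theta_\xi)-\Psi(\theta)\gtrsim h^{2s-2}|\theta-\theta_\xi|^2\ge|\theta-\theta_\xi|^2,\qquad|\theta_\xi|\asymp h^s=r_n .$$

Next let $|D|>1/2$ and $|\theta|\le1/2$. Some column $D_l$ has length at least $1/(2\sqrt d)$. Under $q_0$, the variable $D_l^Tv$ has density $O(1/|D_l|)$ on an interval of length $|D_l|$. It therefore lies within $\varrho$ of any given translate of $\mathbb Z$ with probability $O(\varrho)$. Thus, for every $u$, the set where $\Delta(u-hD^Tv)\neq0$ has $q_0$-probability $O(\varrho)$.

The Cauchy–Schwarz inequality in (5.4) now gives $\Lambda(\theta)\lesssim\varrho\int\Delta^2dz$, whereas $\Lambda(\theta_1)\gtrsim\int\Delta^2dz$. These two constants do not depend on $\varrho,\phi,\varepsilon,\tau$. We may therefore fix $\varrho$ first, so that $\Lambda(\theta)\le\Lambda(\theta_1)/2$. We fix $\tau$ last, so that $\Psi^0(0)-\Psi^0(\theta_1)\le\Lambda(\theta_1)/4$. By (5.1),
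$$\Psi(\theta_\xi)-\Psi(\theta)\ge\tfrac14\Lambda(\theta_1)+\Psi^0(0)-\Psi^0(\theta)\gtrsim h^{2s}+|\theta|^2\gtrsim|\theta-\theta_\xi|^2 .$$
For $|\theta|>1/2$, (5.1) and $\Lambda\to0$ give a gap bounded away from zero. Assumption 3 follows, and parts 1 and 2 are proved.

**Failure of the expansion.** Let $s>1$, and let $\psi^0$ and $\psi^\xi$ denote $H^{-1}\dot\ell$ under $P^0$ and $P^\xi$. Near $\theta=0$, the difference (5.3) and its $\theta$-gradient are $O(h^{s-1})$. Also $\nabla^2\Lambda\to0$ and $\theta_\xi\to0$. Hence $\psi^\xi-\psi^0\to0$, uniformly in $x$, $y$ and $\xi$.

We have $P^\xi\psi^\xi=0$, and differentiating (5.2) gives $P^\xi\psi^0=0$. So $\sqrt n\,\mathbb P_n(\psi^\xi-\psi^0)=o_P(1)$ under $P^\xi$, uniformly in $\xi$.

Suppose an estimator $\tilde\theta$ satisfied (4.6) uniformly. The statistic $\sqrt n(\tilde\theta-\mathbb P_n\psi^0)$ would then be $o_P(1)$ under $P^0$, and $\sqrt n\,\theta_\xi+o_P(1)$ under $P^\xi$. Since $\sqrt n|\theta_\xi|\gtrsim1$, it would give a consistent test. This contradicts the bound on total variation. □

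# Conclusion and Discussion

The best $d$-dimensional mean subspace admits $\sqrt n$-inference without the index model whenever $d<4s-4$. The same procedure gives inference on the central mean subspace when the model happens to hold. Beyond this range the optimal rate is given by (1.2), and it is governed by the rougher of the regression function and the design density.

The results have several limits.

- They concern the corrected criterion of Section 3.3. We make no claim that uncorrected spline least squares attains these rates.
- The design density must be positive and smooth on a ball. Other designs can be conditioned on a ball where this holds, but under misspecification that changes the target.
- The lower bounds concern the class $\mathcal P$, and not its subclass satisfying (1.1).
- For $s\le1$, a logarithmic factor separates the upper and lower bounds.
- The estimator uses a global search and integration over $\mathbb R^k$. An implementation that is efficient for large $p$ remains open.
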